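# RECOGNIZING FACETS BY FREE 2-REDUCTION: A PARTIAL CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas gave a necessary and sufficient condition for an inequality to define a facet of a 0-1 polytope. His method merges the variables into classes and ends with a rank test on the classes, whose number is not bounded. We allow any two tight points to be used in a merging step, and extend his condition to arbitrary coefficients. Our main result is that for a facet of a full-dimensional polytope these two-point steps always leave at most $2^{O(k+\delta)}$ classes, whatever the dimension. Here $k$ is the size of a set containing all but at most one variable of every constraint with three or more variables. The defect $\delta$ is twice the gap between the inequality, written with integer coefficients, and a linear relaxation of the other constraints. For vertex packing $k=0$, and we obtain a partial converse to Chvátal's theorem on critical edges.

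## 1. Introduction

Let $N:=\{1,\dots,n\}$ and
$$P:=\operatorname{conv}P_I,\qquad P_I:=\{x\in\{0,1\}^n: Ax\le b\}.$$
Let $\alpha x\le\alpha_0$ be a valid inequality whose face $F:=\{x\in P:\alpha x=\alpha_0\}$ is nonempty. We write $F_I:=F\cap\{0,1\}^n$, and $e$ for the vector of ones.

Balas (1997) proposed the following way of deciding whether $F$ is a facet, assuming that $\alpha_0$ and all $\alpha_j$ are nonzero. Given a partition of $N$, the *pattern* of a point lists the sums of $\alpha_jx_j$ over the classes. One starts with singletons and with one point of $F_I$. An *$r$-reduction* merges $r$ classes. It requires $r-1$ new points of $F_I$ which, together with the current point, have linearly independent patterns that agree outside these classes.

If 2-reductions merge all of $N$, the proper face $F$ is a facet (his Corollary 4). More generally, if reductions lead to $s$ classes, then $F$ is a facet exactly when $s+\dim P-n$ of its points have linearly independent patterns (his Theorem 9). This test is useful when a small $s$ can be reached with small $r$, but the theorem gives no such guarantee.

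We prove a guarantee of this kind for *free 2-reduction*, a variant in which a step may use any two points of $F_I$. It is expressed in two parameters, which are defined for every 0-1 polytope.

Call a row of $A$ *short* if it has at most two nonzero entries, and *long* otherwise. Let $K\subseteq N$ be such that every long row has at most one nonzero entry outside $K$, and put $k:=|K|$. A *literal* is one of the functions $x_j$ and $\bar x_j:=1-x_j$. Each combination of values forbidden by a short row is excluded by an inequality $u\le v$ between literals; a forbidden value $u=1$ is excluded by $u\le\bar u$. Let $Q$ be the set of points of $[0,1]^n$ satisfying these inequalities. For integer $\alpha$, the *defect* of $\alpha x\le\alpha_0$ is
$$\delta:=2\bigl(\max\{\alpha x:x\in Q\}-\alpha_0\bigr),$$
which is a nonnegative integer by Lemma 3 below. Put
$$q:=2^{k+\delta},\qquad f=f(k,\delta):=q+4\delta^3q^3 .$$

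Free 2-reduction always stops with the same number $s(F)$ of classes. Our main result, Theorem 11, states that for integer $\alpha$
$$n-\dim F\ \le\ s(F)\ \le\ 3\,(n-\dim F-1+f).$$
Thus every facet of a full-dimensional polytope can be certified by free 2-reductions and one determinant of order at most $3f$, independently of $n$. In contrast, the original procedure may need an $r$-reduction with $r>n/2$ even when $k=0$ and $\delta=6$. We also show that any such bound on $s(F)$ must be exponential in $k$ and, for general faces, superpolynomial in $\delta$. We do not determine its exact order in $\delta$.

The connectivity conditions of Chvátal (1975) for vertex packing and of Sassano (1989) for set covering are sufficient but not necessary. We bound the extent to which they can fail. The closest earlier result we know is the finite basis theorem of Lipták and Lovász (2000): a graph with a vertex packing facet of given defect has a *subgraph* that is an odd subdivision of one of finitely many graphs. Deleting edges can create new tight points and new critical edges, so that theorem does not say which reductions are available in the given graph.

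Facet recognition is $D^p$-complete for vertex packing (Papadimitriou and Yannakakis (1984)) and for the knapsack polytope (Chen and Zhu (2022)). The dimension algorithm of Edmonds, Lovász and Pulleyblank (1982) relies on linear optimization, which is NP-hard here even for $k=0$. Our proof yields a test that is polynomial for fixed $k+\delta$. It starts from the LP branching used by Lokshtanov et al. (2014) and by Iwata, Wahlström and Yoshida (2016) to find one optimal solution. The main new step is a comparison of the sets of solutions in different branches, in Lemmas 8 and 9.

Section 2 describes the procedure. Section 3 studies the structure of $F_I$, and Section 4 proves the main theorem. Vertex packing and set covering are treated in Sections 5 and 6.

## 2. Free 2-reduction

In this section $\alpha$ and $\alpha_0$ are arbitrary. A *difference* is a vector $x-x'$ with $x,x'\in F_I$. Let $L$ be the span of the differences, so that $\dim L=\dim F$.

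A *weighted partition* $\pi$ consists of disjoint nonempty classes $N_1,\dots,N_s\subseteq N$, which need not cover $N$, and a nonzero weight $\omega_j$ for each of their elements. We identify it with the surjective linear map $\pi:\mathbf R^n\to\mathbf R^s$ given by
$$\pi_h(x):=\sum(\omega_jx_j:j\in N_h),\qquad h=1,\dots,s,$$
and call $\pi(x)$ the *pattern* of $x$. We say that $\pi$ is *admissible* if $\ker\pi\subseteq L$. The following procedure formalizes the familiar practice of comparing two tight points in a facet proof.

**Free 2-reduction procedure.**

*Initialization.* Take the $n$ singletons as classes, with weights 1.

*Iterative Step.* Find a difference $d$ such that $\pi(d)$ has one or two nonzero entries. If there is none, stop. If only $\pi_h(d)$ is nonzero, delete the class $N_h$. If $\pi_h(d)$ and $\pi_l(d)$ are nonzero, replace $N_h$ and $N_l$ by their union, with the linear form $\pi_l(d)\pi_h-\pi_h(d)\pi_l$. Repeat.

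**Lemma 1.** *Every weighted partition produced by the procedure is admissible. The final kernel, and hence the final number $s(F)$ of classes, does not depend on the choices made.*

*Proof.* A step composes $\pi$ with a map whose kernel is spanned by $\pi(d)$. It therefore replaces $\ker\pi$ by $\ker\pi+\mathbf Rd$, which proves the first statement.

Let $\sigma$ be the final partition of one run. Suppose that $\ker\pi\subseteq\ker\sigma$ at some stage of another run, as is true initially. Then each form $\sigma_i$ is a combination of the forms $\pi_h$. The $\sigma_i$ have disjoint supports, so each $\pi_h$ occurs in at most one of them. Hence, if $\pi(d)$ has at most two nonzero entries, so does $\sigma(d)$. Since $\sigma$ is final, $\sigma(d)=0$. The inclusion is thus preserved by every step, and symmetry gives equality at the end. □

**Theorem 2.** *Let $\pi$ be admissible, with $s$ classes. Then*
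$$\dim F=n-s+\dim\pi(F),$$
*and the equations satisfied by $F$ are those of the form $\gamma\pi(x)=\gamma_0$, where $\gamma z=\gamma_0$ holds on $\pi(F)$. If $F\ne P$, then $F$ is a facet if and only if $s+\dim P-n$ points of $F_I$ have affinely independent patterns.*

*Proof.* Since $\ker\pi\subseteq L$, we have $\dim L=n-s+\dim\pi(L)$. A linear form that is constant on $F$ vanishes on $\ker\pi$, so it factors through $\pi$. Finally, a proper face is a facet exactly when $\dim F\ge\dim P-1$, that is, when $\dim\pi(F)+1\ge s+\dim P-n$. □

*Remark.* Theorem 2 contains Theorem 9 of Balas (1997). With weights $\alpha_j$, the pattern differences in an $r$-reduction span all vectors of sum zero supported on the $r$ merged classes. By induction, his partitions are admissible. His patterns have sum $\alpha_0\ne0$, so linear and affine independence coincide for them.

## 3. Cells and blocks

From now on $\alpha$ is an integer vector. A *restriction* is a nonempty face $Q'$ of $Q$ obtained by fixing some variables, possibly none, at 0 or 1. Put $\lambda(Q'):=\max\{\alpha x:x\in Q'\}$.

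Form a network whose nodes are the $2n$ literals and the constants 0 and 1. Every inequality $u\le v$ defining $Q$ gives the arcs $(u,v)$ and $(\bar v,\bar u)$. Every literal $u$ gives the arcs $(0,u)$ and $(u,1)$. Put $c(x_j):=\alpha_j$ and $c(\bar x_j):=-\alpha_j$.

The *terminals* of $Q'$ are the constants and the literals of the fixed variables. A *flow for $Q'$* is a nonnegative integer vector $y$ on the arcs whose net outflow is $c(w)$ at each nonterminal node $w$. The next lemma is the standard doubling argument; see Nemhauser and Trotter (1975) and Hochbaum et al. (1993).

**Lemma 3.** *The vertices of a restriction $Q'$ are half-integral, and there is a flow $y$ for $Q'$ such that*
$$\sum_{(u,v)}y_{uv}\bigl(v(x)-u(x)\bigr)=2\bigl(\lambda(Q')-\alpha x\bigr)\qquad\text{for all }x\in Q'.\tag{1}$$

*Proof.* Maximize $\sum c(w)\varphi_w$, summed over the literals, subject to $\varphi_u\le\varphi_v$ on all arcs and to the prescribed values at the terminals. A point $x\in Q'$ gives the feasible solution $\varphi_w=w(x)$, of value $2\alpha x-\alpha e$. Conversely, a feasible $\varphi$ gives the point $x\in Q'$ with $x_j=(\varphi_{x_j}+1-\varphi_{\bar x_j})/2$, and $2\alpha x-\alpha e$ is the value of $\varphi$.

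The constraint matrix is totally unimodular. So every linear objective has a half-integral maximizer on $Q'$, and for integer $\alpha$ the dual has an integer optimum $y$, which is a flow for $Q'$. By the outflow conditions, the left side of (1) plus $2\alpha x$ is constant on $Q'$. By complementary slackness, the left side vanishes at a maximizer. □

A *cell* is a nonempty set
$$X=\{x\in Q'\cap\{0,1\}^n:\alpha x=\alpha_0\},$$
where $Q'$ is a restriction with $\lambda(Q')=\alpha_0$ all of whose 0-1 points belong to $P$. We fix one such $Q'$ for each cell.

**Lemma 4.** *$F_I$ is the disjoint union of at most $q=2^{k+\delta}$ cells.*

*Proof.* Once the variables in $K$ are fixed, each long row is satisfied, is violated, or fixes one more variable. So $P_I$ is the disjoint union of the sets of 0-1 points of at most $2^k$ restrictions, each with $\lambda\le\alpha_0+\delta/2$.

Let $Q'$ be a restriction whose 0-1 points belong to $P$, and suppose $\lambda(Q')>\alpha_0$. Let $R$ be its optimal face. We claim that for some $j$, no point of $R$ has $x_j\in\{0,1\}$.

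For half-integral $z$ and $z'$, let $z\circ z'$ agree with $z$ in the integer coordinates of $z$, and with $z'$ elsewhere. If $z$ and $z'$ satisfy an inequality $u\le v$ between nodes, so does $z\circ z'$. Indeed, either $u(z)=0$, or $v(z)=1$, or $u(z)=v(z)=1/2$, and in the last case both values are taken from $z'$. Now $R$ is defined by such inequalities, an equation counting as two. If the claim fails, then for each $j$ some vertex $z^j$ of $R$ has an integer $j$-th coordinate. Then $z^1\circ\cdots\circ z^n$ is a 0-1 point of $R$, contrary to the validity of $\alpha x\le\alpha_0$.

Split $Q'$ by fixing $x_j$ at 0 and at 1, for an index $j$ as in the claim. By half-integrality, $\lambda$ drops by at least $1/2$ in each nonempty part. After at most $\delta$ levels of splitting, all restrictions have $\lambda\le\alpha_0$. Those that meet $F_I$ give the required cells. □

A literal is *free* in a cell $X$ if it is not constant on $X$. A *block* of $X$ is a maximal set of free literals that are equal as functions on $X$. If $B$ is a block, so is the set $\bar B$ of complementary literals. For $I\subseteq B$, define $d^I\in\mathbf R^n$ by $d^I_j=1$ if $x_j\in I$, $d^I_j=-1$ if $\bar x_j\in I$, and $d^I_j=0$ otherwise. The following property of two-variable systems is well known.

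**Lemma 5.** *For each block $B$ of $X$ there are $x,x'\in X$ with $x'-x=d^B$. The vectors $d^B$ span all differences of points of $X$.*

*Proof.* The second statement follows from the definition of a block. For the first, note that $X$ consists of the 0-1 solutions of inequalities between nodes. It is therefore closed under taking the coordinatewise median of three points.

Fix $u\in B$. Choose $x,x'\in X$ with $u(x)=0$ and $u(x')=1$ that differ in as few coordinates as possible. Suppose that $v(x)=0$ and $v(x')=1$ for a literal $v\notin B$. Take $z\in X$ with $u(z)\ne v(z)$, and let $z'$ be the median of $x,x',z$. If $u(z)=1$, the pair $x,z'$ contradicts our choice. If $u(z)=0$, the pair $z',x'$ does. □

An arc $(u,v)$ is *tight on $X$* if $u=v$ throughout $X$. An *$X$-flow* is a flow for the restriction defining $X$ that vanishes on all arcs not tight on $X$. By (1), an $X$-flow exists. Let $y^0$ be the flow given by Lemma 3 for $Q$ itself.

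The vector of a path or cycle has entry $1$ on its forward arcs and $-1$ on its backward arcs. We use the flow decomposition theorem: every integer vector $g$ on the arcs is a sum of path and cycle vectors whose forward arcs have $g>0$ and whose backward arcs have $g<0$. The paths lead from nodes of positive to nodes of negative net outflow, and their number is the sum of the positive net outflows.

**Lemma 6.** *Every cell $X$ has an $X$-flow $y$ such that $y-y^0$ is a sum of $\delta$ path vectors.*

*Proof.* Take any $X$-flow $y'$ and decompose $y'-y^0$. The paths begin and end at terminals. Forward arcs have $y'>0$ and are tight on $X$. Hence, at every $x\in X$, the values of the nodes are nonincreasing along each path and cycle.

The total decrease along a path is 0 or 1. It does not depend on $x\in X$, since the ends are terminals. By (1) for $y^0$, these decreases add up to
$$\sum_{(u,v)}(y^0_{uv}-y'_{uv})\bigl(v(x)-u(x)\bigr)=\delta .$$
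So exactly $\delta$ paths have decrease 1. The other paths and all cycles use only arcs tight on $X$.

Let $y$ be $y^0$ plus these $\delta$ path vectors. It has the required outflows. It lies between $y^0$ and $y'$ on each arc, so it is nonnegative. It equals $y'$, and hence vanishes, on every arc not tight on $X$. □

The next lemma rests on the fact that blocks are strongly connected in the residual network, as in the description of all minimum cuts by Picard and Queyranne (1980).

**Lemma 7.** *Let $y$ be an $X$-flow, $B$ a block of $X$, and $J$ a nonempty proper subset of $B$. By changing $y$ only on arcs inside $B$, and without changing any net outflow, one can obtain an $X$-flow that is positive on some arc between $J$ and $B\setminus J$.*

*Proof.* Let $H$ be the digraph on $B$ consisting of the arcs inside $B$ and the reversals of those among them with $y>0$. We first show that $H$ is strongly connected.

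Otherwise $B$ splits into nonempty sets $I,I'$ with no arc of $H$ from $I$ to $I'$. An arc with $y>0$ is tight on $X$, so it has both ends in $B$ or neither. It follows that $y$ vanishes on all arcs with exactly one end in $I$. Since $I$ contains no terminal,
$$\alpha d^I=\sum(c(w):w\in I)=0.$$

Take $x,x'$ from Lemma 5, and put $z:=x+d^I$. This 0-1 point has the prescribed values at the terminals. Suppose that $u(z)=1$ and $v(z)=0$ for an arc $(u,v)$. Since $x$ and $x'$ satisfy $u\le v$, one end of the arc lies in $I\cup\bar I$ and the other in $I'\cup\bar{I'}$. Thus either $u\in I$ and $v\in I'$, or $\bar v\in I$ and $\bar u\in I'$. In both cases an arc leads from $I$ to $I'$, which is excluded. Hence $z\in Q'$, and $\alpha z=\alpha_0$ gives $z\in X$. But $z$ gives the value 1 to $I$ and 0 to $I'$, although $B$ is a block. So $H$ is strongly connected.

If $y$ is already positive on an arc between $J$ and $B\setminus J$, we are done. Otherwise send one unit around a simple directed cycle of $H$ that meets both sets. The cycle crosses between them only on arcs of the original network, and these receive positive flow. All arcs inside $B$ are tight on $X$, so the result is an $X$-flow. □

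We can now compare cells. Roughly speaking, where two cells have different blocks, they order the literals in opposite ways. Call a set $W$ of literals *scattered* with respect to a family of cells if

(i) in each of the cells, the members of $W$ are free and lie in distinct blocks;

(ii) for each $w\in W$, the blocks containing $w$ in the different cells are pairwise different sets.

**Lemma 8.** *Let $W$ be scattered with respect to two cells $X,X'$. Then $W$ can be colored with at most $2\delta$ colors so that any two literals of the same color can be named $v,w$ with*
$$v\ge w\ \text{ on }X,\qquad v\le w\ \text{ on }X'.\tag{2}$$

*Proof.* Take an $X$-flow $y$ and an $X'$-flow $y'$ as in Lemma 6. The positive net outflows of $y-y'$ add up to at most $2\delta$.

For $w\in W$, let $B_w$ and $B'_w$ be its blocks in $X$ and $X'$, and put $J_w:=B_w\cap B'_w$. By (ii), $J_w$ is a proper subset of at least one of them. If $J_w\ne B_w$, apply Lemma 7 to $y,B_w,J_w$. Otherwise apply it to $y',B'_w,J_w$. By (i), the changes made to each flow take place in disjoint blocks, so we can make them all. The net outflows remain the same.

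In the first case we obtain an arc $a_w$ between $J_w$ and $B_w\setminus B'_w$ on which $y>0$. It has exactly one end in $B'_w$, so it is not tight on $X'$, and $y'$ vanishes on it. The second case is symmetric. Thus for each $w$ there is an arc $a_w$ that has an end in $J_w$, lies in the support of $y-y'$, and fails to be tight on one of the two cells.

Decompose $y-y'$ into cycles and at most $2\delta$ paths. Forward arcs are tight on $X$, and backward arcs are tight on $X'$. So along each path or cycle the node values are nonincreasing at every point of $X$ and nondecreasing at every point of $X'$. In particular, the arcs of a cycle are tight on both cells. Hence $a_w$ lies on one of the paths, and we take such a path as the color of $w$.

The path of $w$ visits $J_w$, whose members equal $w$ on both cells. If a path visits $J_v$ before $J_w$, we obtain (2). □

**Lemma 9.** *A set that is scattered with respect to three cells has at most $8\delta^3$ elements.*

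*Proof.* Apply Lemma 8 to each of the three pairs of cells. If the set has more than $(2\delta)^3$ elements, two of them, $v$ and $w$, have the same color in all three colorings. On each cell, $v-w$ is then nonnegative or nonpositive, and by (i) it is not identically zero. By (2), its signs on the three cells are pairwise opposite, which is impossible. □

## 4. The number of classes

**Theorem 10.** *For integer $\alpha$, there is a linearly independent set of at least $\dim F-f+1$ differences such that each coordinate is nonzero in at most two of them.*

*Proof.* Take the cells of Lemma 4, and consider all pairs $\pm d^B$ given by their blocks. A pair that arises in several cells is counted once. For each triple of cells choose an inclusionwise maximal scattered set. Mark $\pm d^B$ whenever $B$ is a block of one of these three cells that meets the chosen set. By Lemma 9, the total number of marked pairs is at most
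$$3\cdot8\delta^3\binom q3\le4\delta^3q^3 .$$

Suppose that three unmarked pairs are nonzero in coordinate $j$. They give three different blocks containing the literal $x_j$. The blocks of one cell are disjoint, so these blocks belong to three different cells. None of them meets the set chosen for this triple. Thus $x_j$ can be added to that set, contrary to its maximality.

By Lemma 5, each $d^B$ is a difference, and $L$ is spanned by the $d^B$ together with at most $q-1$ differences joining the cells. So the unmarked vectors have rank at least $\dim F-(q-1)-4\delta^3q^3$. Any basis chosen among them will do. □

Let $G^*$ be the graph on $N$ in which $i$ and $j$ are adjacent if two points of $F_I$ differ exactly in the coordinates $i$ and $j$. We now state the main result.

**Theorem 11.** *Let $P$ be a 0-1 polytope, and let the valid inequality $\alpha x\le\alpha_0$, with $\alpha$ integer, define a nonempty face $F$. With $f=f(k,\delta)$ as in Section 1,*
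$$n-\dim F\ \le\ s(F)\ \le\ 3\,(n-\dim F-1+f).\tag{3}$$
*If all $\alpha_j$ are nonzero, the same bounds hold for the number of components of $G^*$.*

*Proof.* The lower bound follows from Lemma 1 and Theorem 2. Let $\rho$ be the number of differences supplied by Theorem 10. For the upper bound it suffices to show that $s(F)\le3(n-\rho)$.

Run the procedure with these differences only, discarding each one after its use. Let $s$ and $\rho'$ be the current numbers of classes and of remaining differences. We claim that throughout the run

(a) $s-\rho'=n-\rho$;

(b) the patterns of the remaining differences are linearly independent;

(c) each class has a nonzero entry in at most two of these patterns.

All three hold initially. A step lowers $s$ and $\rho'$ by one and factors out the pattern used, so it preserves (a) and (b). Each class involved in the step occurs in the pattern used, and hence in at most one other pattern. A merged class therefore occurs in at most two of the remaining patterns. This proves (c).

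When no further step of this kind is possible, every remaining pattern has at least three nonzero entries. By (c), $3\rho'\le2s$, and so
$$s\le3(s-\rho')=3(n-\rho).$$
Completing the run with arbitrary differences gives $s(F)\le s$.

Now let all $\alpha_j$ be nonzero. Every difference is orthogonal to $\alpha$. So a nonzero difference has at least two nonzero entries, and differences with exactly two are linearly independent if and only if their supports are the distinct edges of a forest. A spanning forest of $G^*$ gives the lower bound. If $\rho_2$ of our $\rho$ differences have exactly two nonzero entries, then $2\rho_2+3(\rho-\rho_2)\le2n$. Hence $G^*$ has at most $n-\rho_2\le3(n-\rho)$ components. □

Together with Theorem 2, this gives Balas's condition with a bound on its size.

**Corollary 12.** *Let $\alpha$ be integer and $F\ne P$, and let free 2-reduction, carried out in any order, stop with $s$ classes. Then $F$ is a facet if and only if*
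$$s\le3(n-\dim P+f)$$
*and $s+\dim P-n$ points of $F_I$ have affinely independent final patterns. For full-dimensional $P$ the test involves at most $3f$ classes and $3f$ points.*

The cells also give an algorithm.

**Proposition 13.** *Given rational $A,b$ with $P\neq\emptyset$, a set $K$ as in Section 1, and integer $\alpha,\alpha_0$, put $\delta:=\max\{0,2(\lambda(Q)-\alpha_0)\}$. In time $2^{k+\delta}$ times a polynomial in the input size, one can decide whether $\alpha x\le\alpha_0$ is valid and, if so, find the affine hull of its face and decide whether that face is a facet.*

*Proof.* Carry out the splitting in Lemma 4. At a restriction with $\lambda>\alpha_0$, look for the index $j$ by solving $2n$ linear programs. If there is no such index, the proof of the lemma shows that a point of $P_I$ violates the inequality. If this never happens, every point of $P_I$ lies in a restriction with $\lambda\le\alpha_0$, and the inequality is valid.

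For a final restriction with $\lambda=\alpha_0$, equation (1) describes its tight 0-1 points by a 2-satisfiability system. Polynomially many satisfiability tests decide whether there is such a point and, if so, find one and determine all the blocks. By Lemma 5, Gaussian elimination now yields the affine hull of $F$. The same algorithm with $\alpha=0$ and $\alpha_0=0$ yields $\dim P$. □

The next two examples show how large the term $f$ in (3) has to be.

**Example 1.** Let $k\ge3$. Take $k$ variables forming $K$, and for each subset $T$ of two or more of them a variable $x_T$ equal to their sum modulo 2. This can be imposed by long rows with one variable outside $K$. Add an unconstrained variable $x_0$, so that $n=2^k$. The $2^k$ feasible points with $x_0=1$ correspond to the rows of a Hadamard matrix. They are affinely independent, and any two differ in $2^{k-1}\ge4$ coordinates. So $x_0\le1$ defines a facet of a full-dimensional polytope, with $\delta=0$ and $s(F)=2^k$.

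**Example 2.** Even for $k=0$, no polynomial in $\delta$ and $n-\dim F$ bounds $s(F)$. We adapt a standard example separating the rank of a matrix from its covering numbers; compare Razborov (1990).

Consider strings of length $p$ over an alphabet of $2^p$ letters. Call two strings *apart* if they differ in every position. A tuple $g=(g_1,\dots,g_p)$ of maps from the alphabet to $\{0,1\}$ sends a string $\sigma$ to $g(\sigma):=(g_i(\sigma_i))_i$. If $\sigma,\tau$ are apart, a random $g$ makes $g(\sigma)$ and $g(\tau)$ complementary with probability $2^{-p}$. Since $2^{2p^2}\exp(-2p^2)<1$, some list of $M:=2p^22^p$ tuples contains such a $g$ for every pair that is apart.

Introduce variables $u_{ia}$ for each position $i$ and letter $a$, $w_{g\eta}$ for each $g$ in the list and $\eta\in\{0,1\}^p$, and $z_\tau$ for each string $\tau$. Impose the short rows
$$u_{ia}+u_{ia'}\le1\ \ (a\ne a'),\qquad w_{g\eta}+w_{g\eta'}\le1\ \ (\eta\ne\eta'),\qquad u_{ia}+w_{g\eta}\le1\ \ (g_i(a)\ne\eta_i),$$
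$$z_\tau+u_{i\tau_i}\le1,\qquad w_{g\eta}\le z_\tau\ \ (\eta\text{ complementary to }g(\tau)).$$
The inequality $\sum u_{ia}+\sum w_{g\eta}\le p+M$ is valid. It has exactly one tight 0-1 point for each string $\sigma$: here $u_{i\sigma_i}=1$, $w_{g,g(\sigma)}=1$, and $z_\tau=1$ exactly when $\sigma,\tau$ are apart.

The $z$-parts of these points form the $p$-th tensor power of the matrix with zero diagonal and ones elsewhere, which is nonsingular. So if $n_0=2^{O(p)}$ is the number of $u$- and $w$-variables, then $n-\dim F=n_0+1$ and $\delta\le2n_0$. Any two tight points differ in at least two $u$-variables and one $z$-variable. Hence $s(F)=n>2^{p^2}$.

## 5. Application to vertex packing

Let $P$ be the vertex packing polytope of a graph $G$ on $N$, given by $x_i+x_j\le1$ for the edges $ij$. It is full-dimensional, and $k=0$. Write $\alpha(G)$ for the stability number. For the rank inequality $ex\le\alpha(G)$, the edges of $G^*$ are the *critical* edges of $G$, those whose deletion increases $\alpha(G)$; see Balas (1997, Section 5). Chvátal (1975) proved that this inequality defines a facet if $G^*$ is connected.

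**Theorem 14.** *Let $n\ge3$, let $\alpha$ be a positive integer vector, and let $\alpha_0$ be the maximum weight of a vertex packing. Let $N_1,\dots,N_s$ be the components of $G^*$. Then $\alpha x\le\alpha_0$ defines a facet if and only if $s$ packings of maximum weight have linearly independent vectors of weights in $N_1,\dots,N_s$. In that case $\delta=\alpha e-2\alpha_0$ and*
$$s\le3\cdot2^\delta+12\,\delta^38^\delta .$$

*Proof.* Give the components the weights $\alpha_j$. The kernel of this weighted partition is spanned by the differences belonging to a spanning forest of $G^*$. So the partition is admissible, and since $\alpha_0>0$ the first statement follows from Theorem 2.

Let $F$ be a facet. The bound on $s$ follows from Theorem 11. The value of $\delta$ comes from the argument of Nemhauser and Trotter (1975), which we recall. Let $z$ be a half-integral maximizer of $\alpha x$ on $Q$, let $U$ be the set of its integer coordinates, and let $x\in F_I$. A vertex of $U$ with a neighbor outside $U$ has $z_j=0$. Therefore replacing $z$ by $(z+x)/2$ on $U$ gives a point of $Q$, and replacing $x$ by $z$ on $U$ gives a packing. By the optimality of $z$ and of $x$,
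$$\sum(\alpha_jx_j:j\in U)=\sum(\alpha_jz_j:j\in U).$$
This equation holds on the facet $F$, so $U=\emptyset$ or $U=N$. If $U=N$, our inequality is valid for $Q$ and defines a facet of $Q$. That is impossible, as it has at least three nonzero coefficients. Hence $z=e/2$. □

For these facets, then, $\delta$ is the defect in the sense of Lipták and Lovász (2000). Taking $\alpha=e$ gives the partial converse to Chvátal's theorem.

**Corollary 15.** *If $n\ge3$ and $ex\le\alpha(G)$ defines a facet, then the spanning subgraph of $G$ formed by the critical edges has at most $3\cdot2^\delta+12\,\delta^38^\delta$ components, where $\delta=n-2\alpha(G)$.*

**Example 3.** No bound in terms of $\delta$ holds for the original procedure. Take two disjoint cycles $C,C'$ of length $2p+1$, with $p\ge3$. Choose six consecutive vertices on each, and join every chosen vertex of $C$ to every chosen vertex of $C'$. The unchosen vertices form two paths, which have unique maximum packings $T\subset C$ and $T'\subset C'$, of size $p-2$.

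A packing of $G$ avoids the chosen vertices on at least one side. So the maximum packings are of two kinds: $S\cup T'$ and $T\cup S'$, where $S$ and $S'$ are maximum packings of $C$ and $C'$. Thus $n=4p+2$ and $\alpha(G)=2p-2$. All cycle edges are critical, so free 2-reduction merges each cycle into one class. The patterns $(p,p-2)$ and $(p-2,p)$ then merge the two classes. Hence $s(F)=1$, and the rank inequality defines a facet of defect 6.

Now run Balas's procedure, starting by symmetry with a packing of the first kind. As long as only this kind is used, the vertices of $C'$ remain singleton classes. Consider the first $r$-reduction that uses the second kind, and let $R'$ be the set of vertices of $C'$ that it merges. It also merges a class inside $C$, because the two kinds differ in their number of vertices in $C$. By the Remark in Section 2, the restrictions of its points to $R'$ affinely span $\mathbf R^{R'}$. So it uses $j\ge|R'|$ different maximum packings $S'$ of $C'$, all agreeing with $T'$ outside $R'$.

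Suppose $R'\ne C'$. If we go around $C'$ in steps of two, its maximum packings become the cyclic intervals of length $p$. Our $j$ intervals agree at some vertex, so their starting points lie among $p+1$ consecutive positions. The two extreme ones then differ in at least $2(j-1)$ vertices. Hence $|R'|\ge2(|R'|-1)$, that is, $|R'|\le2$. But $|S'|=|T'|+2$, which forces $|R'|=2$ and $S'=T'\cup R'$, contrary to $j\ge2$. Therefore $R'=C'$, and $r>n/2$.

**Example 4.** The bound in Corollary 15 must grow at least linearly with $\delta$. Let $\Gamma$ be a finite 2-group with generators $a,b$ that satisfy no nontrivial relation of length at most 6. There are arbitrarily large such groups: the matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group, by Sanov's theorem, and we may reduce them modulo a large power of 2.

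Join two elements of $\Gamma$ unless they lie in a common triple $\{g,ga,gb\}$. The incidence graph of elements and triples has no cycle of length at most 6. Hence two triples share at most one element, the packings of size 3 are exactly the $n=|\Gamma|$ triples, and $\alpha(G)=3$.

The incidence matrix is nonsingular modulo 2. Indeed, its kernel is invariant under left translation, and a 2-group acting on a nonzero binary vector space fixes a nonzero vector. That vector would be $e$, which is not in the kernel. So the rank inequality defines a facet. No two maximum packings differ in only two coordinates, so $G^*$ has no edges and $s(F)=n=\delta+6$.

## 6. Application to set covering

Let $A$ be a 0-1 matrix with at least two ones in each row, and let $P$ be the convex hull of the 0-1 solutions of $Ax\ge e$. This polytope is full-dimensional. Let $\beta$ be the minimum size of a cover. For the inequality $ex\ge\beta$, the graph $G^*$ is the graph of critical pairs of Sassano (1989), who showed that the inequality defines a facet if $G^*$ is connected; see Balas (1997, Section 6).

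Let $\beta^*$ be the minimum of $ex$ over the points of $[0,1]^n$ that satisfy the rows with exactly two ones. Applying Theorem 11 to $-ex\le-\beta$ gives the following partial converse.

**Corollary 16.** *Suppose that some $k$ columns contain all but at most one of the ones in each row with three or more ones. If $ex\ge\beta$ defines a facet of $P$, then $G^*$ has at most $3f(k,2\beta-2\beta^*)$ components.*
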